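# Interventions Close the Computational-Statistical Gap in Detecting Ferromagnetic Ising Structures, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of a hidden ferromagnetic structure among $d$ Ising spins when the tester may apply an external field, or clamp spins, before each sample. With passive zero-field samples, this problem has a polynomial computational-statistical gap in the oracle model. We show that interventions remove the gap up to powers of $\log d$, and we determine the sample complexity to the same accuracy.

Suppose that neither the location of the structure nor the polarity of each spin is known. For every ferromagnetic coupling matrix $J$, at every temperature, the adaptive sample complexity is $1+(\|J\|_{\rm op}^2+\|J\|_F^2/\sqrt d)^{-1}$. The spectral term is attained by feeding each measured response back as the next stimulus. We also find the rate for known polarities, at every temperature, and the rate for non-adaptive interventions when $\|J\|_{\rm op}\le 1/4$. All our tests run in time linear in the size of the data.

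## 1. Introduction

A basic task for graphical models is to decide whether the dependency graph is empty or contains a given structure, such as a clique. For zero-field ferromagnetic Ising models, computation limits what can be detected. Jin, Wang and Lu (2020) show that, in the oracle computational model, a polynomial number of queries cannot detect a small, weakly coupled $s$-clique with coupling $\theta$ unless $n\gtrsim\theta^{-2}$. Exhaustive search needs only about $(s\theta^2)^{-1}$ samples.

In that model an algorithm chooses its queries adaptively, but it never acts on the system that produces the data. We ask two questions. *Does the gap survive if the algorithm can act on the spins? Which feature of the hidden graph then decides the sample size?*

If the polarity of every spin is known, there is a shortcut. Clamping half of the spins to $+1$ makes the structure visible in the means of the others. The harder case is when each variable may have been coded with the opposite sign, so that the tester does not know in which direction to push. We treat both cases.

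**Contributions.** All rates below hold up to powers of $\log d$.

1. For unknown polarities, we prove a lower bound against all adaptive procedures, for every ferromagnet. The proof simulates the experiment by single-site probes. Under these probes the posterior of the polarities is itself a high-temperature Ising model.
2. We match this bound with linear-time tests. The main one is a feedback loop, which needs only a lower bound on the spectral radius and works at every temperature.
3. We determine the rate for known polarities and, at high temperature, the rate for non-adaptive interventions. Neither has a gap.

Table 1 specializes the results to a graph $H$ on $s\le\sqrt d$ vertices, with maximum degree $\Delta$ and adjacency spectral radius $\lambda_H$. Each type of access is governed by a different graph invariant.

| Structure | Passive | Non-adaptive | Adaptive | Known polarity |
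|---|---|---|---|---|
| General $H$ | arboricity | $\Delta$ | $\lambda_H^2$ | $\Delta^2$ |
| Matching | $1$ | $1$ | $1$ | $1$ |
| Star | $1$ | $s$ | $s$ | $s^2$ |
| Clique, $s/4$-nearest neighbor graph | $s$ | $s$ | $s^2$ | $s^2$ |
| $K_{k,m}$, $k\le m$ | $k$ | $m$ | $km$ | $m^2$ |

*Table 1. An entry $g$ means sample complexity $1+(g\theta^2)^{-1}$, up to logarithms. The passive column is due to Cao, Neykov and Liu (2018). It uses known polarities, unlimited computation, and their sparsity and high-temperature assumptions. The non-adaptive column assumes $\theta\lambda_H\le1/4$.*

### 1.1. Related Work

Passive testing of Ising models is studied by Daskalakis et al. (2016), Neykov and Liu (2017), Cao et al. (2018) and Jin et al. (2020). Gaps for general planted graphs are studied by Elimelech and Huleihel (2025) and Choi et al. (2026). In adaptive sensing (Castro et al., 2014) and query-based subgraph detection (Huleihel, 2026), the tester chooses what to observe but does not change the distribution.

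Clamping is the same as subcube conditioning. Canonne et al. (2021) test uniformity with $\widetilde O(\sqrt d/\varepsilon^2)$ such samples against alternatives at total variation distance $\varepsilon$. Blanca et al. (2023) study identity testing with single-coordinate conditioning. Those guarantees are worst case over a distance class, whereas ours are tight for each structure. Our non-adaptive test follows the idea of Canonne et al. of testing the mean after a random restriction.

The feedback test is a nonlinear relative of the noisy power method (Hardt and Price, 2014). Its analysis adapts the two-trajectory argument used by C. Jin et al. (2017) for escaping saddle points. Adaptive lower bounds for matrix-vector queries to spiked random matrices appear in Simchowitz et al. (2018).

Our lower bounds use the Pólya–Gamma augmentation (Polson et al., 2013), Dobrushin's coupling in spectral form (Dobrushin, 1970; Hayes, 2006), and the overlap method (Addario-Berry et al., 2010). To our knowledge, the rates in the last three columns of Table 1 are new.

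**Notation.** We take $d\ge2$. The symbols $c,C$ denote positive absolute constants that may change between lines. We write $\|\cdot\|$ for the Euclidean or operator norm, $e_v$ for a basis vector, and $\circ$ for the entrywise product. Inequalities between vectors or matrices are entrywise.

## 2. Background

### 2.1. Ising Model with Interventions

For a symmetric matrix $K$ with zero diagonal and a field $h$, let
$$\mu_{K,h}(x)\propto\exp\big(\tfrac12x^\top Kx+h\cdot x\big),\qquad x\in\{\pm1\}^d .$$
We allow $h_v=\pm\infty$, which *clamps* $x_v$, that is, conditions on $x_v=\pm1$.

**Definition 2.1.** An *$n$-sample procedure* chooses fields $h_1,\dots,h_n$, receives a fresh sample $X_t\sim\mu_{K,h_t}$ after choosing $h_t$, and outputs $\psi\in\{0,1\}$. It may be randomized, and $h_t$ may depend on $X_1,\dots,X_{t-1}$. It is *non-adaptive* if all fields are chosen before any sample is seen.

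### 2.2. Detection Problems

A *ferromagnet* is a nonzero symmetric $d\times d$ matrix $J\ge0$ with zero diagonal. A graph with coupling $\theta$ corresponds to $\theta$ times its adjacency matrix, padded with zeros. For a permutation $\pi$ and polarities $\xi\in\{\pm1\}^d$, put
$$J^{\pi,\xi}_{uv}=\xi_u\xi_vJ_{\pi(u)\pi(v)} .$$
We test $H_0:K=0$ against $H_1:K=J^{\pi,\xi}$ for some $\pi,\xi$. With *known polarity*, $\xi$ is the all-ones vector. The *risk* is the type I error plus the largest type II error.

We consider the least $n$ that allows risk at most $1/3$ in three settings:

- $n_{\rm ad}$: unknown polarity, all procedures;
- $n_{\rm na}$: unknown polarity, non-adaptive procedures;
- $n_+$: known polarity, all procedures.

Write $r_v=\sum_uJ_{uv}$, $q_v=\sum_uJ_{uv}^2$ and $\lambda=\|J\|$. Then $q_{\max}\le\lambda^2\le r_{\max}^2$ and $\sum_vq_v=\|J\|_F^2$. Define
$$\rho_{\rm ad}=\lambda^2+\frac{\|J\|_F^2}{\sqrt d},\qquad \rho_{\rm na}=q_{\max}+\frac{\|J\|_F^2}{\sqrt d},\qquad \rho_+=r_{\max}^2+\frac{(\sum_vr_v)^2}{d}.$$

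## 3. Main Results

### 3.1. Information Lower Bounds

These bounds place no restriction on computation or on the strength of the fields.

**Theorem 3.1.** For every ferromagnet $J$, we have $n_{\rm ad}\ge c/(\rho_{\rm ad}\log^2d)$.

**Theorem 3.2.**

(i) For every ferromagnet $J$, we have $n_+\ge c/\rho_+$.

(ii) If $\lambda\le1/4$, then $n_{\rm na}\ge c/(\rho_{\rm na}\log d)$.

Each proof ends with a bound on a weighted vertex overlap between two placements of the structure (Lemma A.2). Thus vertex overlap, which measures computational hardness in Jin et al. (2020), here measures statistical hardness.

### 3.2. Computational Upper Bounds

All our tests are built from one measurement. Given a *stimulus* $a\in[-1,1]^d$, draw independent labels $U_v\sim{\rm Unif}[0,1]$ and independent signs $\varepsilon_v$ with mean $a_v$. Clamp $x_v=\varepsilon_v$ on $B=\{v:U_v\le1/2\}$, apply no field elsewhere, and draw a sample $x$. Record
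$$Z_v(a)=x_v\mathbf 1\{v\notin B\}.$$
Let $\bar Z(a)$ be the average of $N$ independent measurements. Under $H_0$, the coordinates of $Z(a)$ are independent and centered.

At low temperature we also need a *check* at $a$. Make one measurement, clamp every spin with $U_v\le3/4$ at its observed value, and draw $N$ further samples. Raise an alarm if some unclamped spin has empirical mean above $1/32$ in absolute value.

**Feedback test.** Given $\lambda_0\in(0,1]$, set
$$G=\frac{128}{\lambda_0},\qquad \sigma=\frac1{\sqrt{8\log(200d)}},\qquad T=\Big\lceil\log_2\frac{20\sqrt d}{\sigma}\Big\rceil,\qquad N=\Big\lceil \frac{C\log d}{\lambda_0^{2}}\Big\rceil .$$
A *run* draws $a_0\sim\mathcal N(0,\sigma^2I)$ and, for $t=0,\dots,T$, does the following.

1. Reject if $\|a_t\|_\infty>1/2$.
2. Perform $10^4$ checks at $a_t$, and reject if any raises an alarm.
3. Set $a_{t+1}=G\bar Z(a_t)$.

The test makes three independent runs and rejects $H_0$ if any of them rejects. We have not optimized the constants.

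**Theorem 3.3.** The feedback test uses $O(\lambda_0^{-2}\log^2d)$ samples. Its risk is at most $1/3$ simultaneously against all $J^{\pi,\xi}$ for which $J$ is a ferromagnet with $\|J\|\ge\lambda_0$.

**Theorem 3.4.**

(i) For every ferromagnet, a non-adaptive test gives $n_+\le C(1+1/\rho_+)\log d$.

(ii) If $\lambda\le1/4$, then $n_{\rm na}\le C(1+1/\rho_{\rm na})\log d$.

### 3.3. Absence of a Gap

**Corollary 3.5.** Up to powers of $\log d$, every ferromagnet satisfies
$$n_{\rm ad}\asymp1+1/\rho_{\rm ad},\qquad n_+\asymp1+1/\rho_+ .$$
If $\lambda\le1/4$, then also $n_{\rm na}\asymp1+1/\rho_{\rm na}$. Each rate is attained by a test that uses $O(nd)$ arithmetic operations.

*Proof.* Only the upper bound on $n_{\rm ad}$ needs an argument. If $\lambda>1/4$ or $\lambda^2\ge\|J\|_F^2/\sqrt d$, apply Theorem 3.3 with $\lambda_0=\min(\lambda,1)$. Otherwise $\rho_{\rm ad}\le2\rho_{\rm na}$, and Theorem 3.4(ii) applies. ∎

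For a graph on $s\le\sqrt d$ vertices, the first term of each $\rho$ dominates, which gives Table 1. For a weakly coupled clique, a non-adaptive linear-time test already matches passive exhaustive search, and feedback gains a further factor of $s$. For a star, feedback gains nothing beyond logarithms. The second terms matter for spanning structures: a perfect matching on all $d$ vertices has $\rho_{\rm ad}\asymp\theta^2\sqrt d$ and $\rho_+\asymp\theta^2d$.

Some temperature restriction is necessary in the formula for $n_{\rm na}$. An $s$-clique with $s\le\sqrt d$ and $\theta=C/s$ has $\rho_{\rm na}\asymp1/s$. For large $C$ its pair correlations are of constant order (Jin et al., 2020, Lemma B.3), so $O(\log d)$ passive samples suffice.

## 4. Conclusion

Once the tester can intervene adaptively, no ferromagnet has more than a polylogarithmic computational-statistical gap in these detection problems. We have not determined the exact logarithmic factors or the rates for a bounded number of adaptive rounds. Frustrated couplings also remain open, since our analysis of feedback relies on monotonicity.

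## Appendix

## A. Preliminary Lemmas

The first lemma is a form of Dobrushin's comparison theorem. We include the proof.

**Lemma A.1.** Let $|K|\le W$, where $W$ is symmetric and $\|W\|\le1/2$. Put $D=(I-W)^{-1}=\sum_{j\ge0}W^j$. Under $\mu_{K,h}$, for every $h$:

(i) $|{\rm Cov}(x_u,x_v)|\le D_{uv}$;

(ii) an arbitrary change of $h_u$ changes $\mathbb Ex_v$ by at most $2D_{uv}$;

(iii) for all $w$, ${\rm Var}(w\cdot x)\le2\|w\|^2$ and $\mathbb Ee^{w\cdot(x-\mathbb Ex)}\le e^{\|w\|^2}$.

*Proof.* By continuity we may assume that $h$ is finite. Run two random-scan heat-bath chains, with $x_u$ fixed at $+1$ and at $-1$, and couple each update optimally. Under a stationary law of the coupled chain, let $\delta_v$ be the probability of disagreement at $v$.

A disagreement at $z$ changes the update probability at $v$ by at most $|K_{vz}|$. Hence $\delta\le W\delta+e_u$, and iterating gives $\delta\le De_u$. Therefore
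$$\big|\mathbb E[x_v\mid x_u=1]-\mathbb E[x_v\mid x_u=-1]\big|\le2D_{uv}.$$
The covariance equals $\frac12{\rm Var}(x_u)$ times this difference, which gives (i). Changing $h_u$ only changes the weights of the two conditional laws, which gives (ii).

By (i), the covariance matrix has norm at most $\|D\|\le2$ in every field. It is the Hessian of the log-partition function in $h$, which gives (iii). ∎

Next, consider a transcript revealed in finitely many steps, with law $\mathbb P_0$ or $\mathbb P_\pi$. Step $i$ is charged to a vertex $v_i$ determined by the past. Let $\chi_i^\pi$ be the $\chi^2$-divergence of the conditional law of step $i$ under $\mathbb P_\pi$ from its conditional law under $\mathbb P_0$.

**Lemma A.2.** Let $\gamma\in[0,1]^d$ satisfy $\|\gamma\|_1^2\le d/10$. Suppose that for every $\pi$, with $\mathbb P_\pi$-probability at least $0.9$,
$$\sum_{i:v_i=v}\chi_i^\pi\le\gamma_{\pi(v)}^2\quad\text{for all }v.\tag{1}$$
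Then every test of $\mathbb P_0$ against the uniform mixture of the $\mathbb P_\pi$ has total error at least $0.6$.

*Proof.* Let $\ell_i^\pi$ be the conditional likelihood ratio of step $i$. Replace it by $1$ from the first step at which a partial sum in (1) exceeds its bound. This step is predictable, so the product $\tilde L_\pi$ of the modified ratios is a probability density. It agrees with the density of $\mathbb P_\pi$ on the event (1), so the two laws are within total variation $0.1$.

Let $\tilde\chi_i^\pi$ be the modified divergences, which always satisfy (1). By Cauchy–Schwarz,
$$\mathbb E_0[\tilde\ell_i^\pi\tilde\ell_i^{\pi'}\mid\text{past}]\le\exp\sqrt{\tilde\chi_i^\pi\tilde\chi_i^{\pi'}},\qquad \sum_i\sqrt{\tilde\chi_i^\pi\tilde\chi_i^{\pi'}}\le\sum_v\gamma_{\pi(v)}\gamma_{\pi'(v)}.$$
Dividing $\prod_i\tilde\ell_i^\pi\tilde\ell_i^{\pi'}$ by the product of these exponentials gives a supermartingale. Hence
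$$\mathbb E_0\tilde L_\pi\tilde L_{\pi'}\le\exp\Big(\sum_v\gamma_{\pi(v)}\gamma_{\pi'(v)}\Big).$$

The coordinates of a uniformly permuted vector are negatively associated (Joag-Dev and Proschan, 1983). Also $e^z\le1+2z$ on $[0,1]$. So the average of the right side over $\pi,\pi'$ is at most
$$\prod_v\big(1+2\gamma_v\|\gamma\|_1/d\big)\le e^{0.2}.$$
The original mixture is therefore within total variation $0.1+\frac12\sqrt{e^{0.2}-1}<0.4$ of $\mathbb P_0$. ∎

We also need a one-spin computation. For $h\in\mathbb R$, let $\nu_h$ be the law on $\{\pm1\}$ with mean $m=\tanh h$. Then
$$\frac{d\nu_{h+\phi}}{d\nu_h}(x)=1+g_h(\phi)\frac{x-m}{\sqrt{1-m^2}},\qquad g_h(\phi)=\frac{\sqrt{1-m^2}\,\tanh\phi}{1+m\tanh\phi},$$
and
$$g_h(\phi)^2\le e^{\phi^2}-1,\qquad |g_h(\phi)+g_h(-\phi)|\le2\sinh^2\phi\le2(e^{\phi^2}-1).\tag{2}$$
The first bound holds because $1+g_h(\phi)^2=\cosh(h+2\phi)\cosh h/\cosh^2(h+\phi)$ and $(\log\cosh)''\le1$. The second follows by adding the two fractions and using $\cosh^2\phi\le e^{\phi^2}$.

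**Conventions for the lower bounds.** We give $\pi$, and $\xi$ when it is unknown, the uniform prior, and we bound the average risk. We may then fix the internal randomness of the procedure. A deterministic procedure is a finite decision tree, so replacing infinite fields by large finite ones changes its risk arbitrarily little. It therefore suffices to show that deterministic procedures with finite fields have average risk at least $1/2$.

## B. Proof of Theorem 3.1: Adaptive Lower Bound

Assume that $n\ge1$ and $n\rho_{\rm ad}\log^2d\le c$. For small $c$, this gives $\lambda\le1/4$ and $n\lambda^2\le1$. We first pass to an experiment whose log-likelihood is quadratic in $\xi$.

Let $\tau$ be the exit time of standard Brownian motion from $[-1,1]$. It satisfies $\mathbb Ee^{-\phi^2\tau/2}=1/\cosh\phi$ and $\mathbb Ee^{\tau/2}=1/\cos1<2$.

A *probe* at vertex $v$ with input $y\in\{\pm1\}^d$ returns a pair $(b,\tau)$. When $K=0$, $b$ is a uniform sign and $\tau$ is an independent exit time. In general, the density of the pair relative to this law is
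$$\ell_\phi(b,\tau)=\exp(\phi b-\phi^2\tau/2),\qquad\phi=(Ky)_v.$$
Thus $b\sim\nu_\phi$. We still have $\mathbb Ee^{\tau/2}\le2$, because the tilt is decreasing in $\tau$.

**Lemma B.1.** Let $k=\lceil\log_2d\rceil+10$ and $N=8nk$. Every $n$-sample procedure can be simulated with at most $N$ probes at each vertex, increasing its average risk by at most $0.03$.

*Proof.* To update spin $v$ of a configuration $y$ in field $h$, probe $(v,y)$ and accept $b$ with probability $e^{h_vb-|h_v|}$. Repeat until acceptance. The accepted sign has law $\nu_{h_v+(Ky)_v}$, so this is an exact heat-bath update. Replace each requested sample by the result of $k$ sweeps through the vertices, started from the all-plus state. Under $H_0$ this is exact.

Under $H_1$, couple the chain optimally with a stationary copy. Let $\delta$ and $\delta'$ be the vectors of disagreement probabilities before and after a sweep. Then $\delta'\le|K|(\delta+\delta')$, so $\|\delta'\|\le2\lambda\|\delta\|$. The total variation error over all $n$ samples is at most
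$$nd(2\lambda)^k\le16d\,2^{-k}\le1/64 .$$

If some vertex needs more than $N$ probes, stop and reject. This cannot increase the type II error. Under $H_0$ each trial is accepted with probability at least $1/2$. By Hoeffding's inequality, we stop with probability at most $de^{-2nk}\le0.01$. ∎

Fix the randomness of the simulation, and add probes so that each vertex receives exactly $N$. Fix $\pi$, and let $\mathbb P_\pi$ be the law of the transcript averaged over $\xi$. Relabel so that $\pi$ is the identity. Write $(v_i,y_i,b_i,\tau_i)$ for the $i$th probe, and put
$$M=\sqrt{8N\log(40d^2)} .$$
Since $M^2\le Cn\log^2d$, our assumption makes $M^2\rho_{\rm ad}$ as small an absolute constant as we wish. In particular $M\lambda\le1/5$.

Call time $j$ *good* if, for all $u,z$,
$$\Big|\sum_{i\le j:\,v_i=u}b_iy_{iz}\Big|\le M,\qquad\sum_{i\le j:\,v_i=u}\tau_i\le M^2.\tag{3}$$

**Lemma B.2.** If time $j$ is good and the next probe is at $v$, then $\sqrt{\chi_{j+1}}\le C_1Mq_v$ for an absolute constant $C_1$.

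*Proof.* We have $\phi_i=\xi_{v_i}\sum_uJ_{v_iu}y_{iu}\xi_u$. Expanding $\sum_{i\le j}(b_i\phi_i-\tau_i\phi_i^2/2)$ shows that the posterior of $\xi$ is the zero-field Ising model $\mu_{Q,0}$, where for $u\ne z$
$$Q_{uz}=J_{uz}\Big(\sum_{i\le j:\,v_i=u}b_iy_{iz}+\sum_{i\le j:\,v_i=z}b_iy_{iu}\Big)-\sum_{i\le j}\tau_iJ_{v_iu}J_{v_iz}y_{iu}y_{iz}.$$
By (3), $|Q|\le W:=2MJ+M^2J^2$, and $\|W\|\le1/2$. So Lemma A.1 applies to the posterior with $D=(I-W)^{-1}$.

Let $\phi=\phi_{j+1}$, and let $\langle\cdot\rangle$ denote the posterior mean. The posterior spins are centered. Since $J_{vv}=0$, $D=I+WD$, and these matrices commute,
$$|\langle\phi\rangle|\le(JD)_{vv}=(JWD)_{vv}=(Je_v)^\top(2MI+M^2J)D\,(Je_v)\le5Mq_v.$$
Also $|\phi|=|w\cdot\xi|$ for a vector $w$ with $\|w\|^2=q_v\le1$. Lemma A.1(iii) then gives $\langle\phi^2e^{|\phi|}\rangle\le Cq_v$.

The conditional likelihood ratio of the next probe is $\langle\ell_\phi\rangle$, and
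$$|\ell_\phi-1-\phi b|\le\tfrac12\phi^2e^{|\phi|}(1+\tau).$$
Taking $L^2$ norms under the null law gives $\sqrt{\chi_{j+1}}\le5Mq_v+Cq_v$. Since $M\ge1$, the lemma follows. ∎

**Lemma B.3.** With $\mathbb P_\pi$-probability at least $0.9$, all times are good.

*Proof.* Let $\bar b_i=\mathbb E_\pi[b_i\mid\text{past}]$. By Cauchy–Schwarz, $|\bar b_i|\le\sqrt{\chi_i}$.

For each $u,z$, the martingale $\sum_{i\le j:\,v_i=u}(b_i-\bar b_i)y_{iz}$ has at most $N$ nonzero increments, which occur at predictable times. By the maximal Azuma–Hoeffding inequality, it ever exceeds $M/2$ in absolute value with probability at most $2e^{-M^2/(8N)}=1/(20d^2)$.

For each $u$, the second sum in (3) ever exceeds $M^2$ with probability at most $2^Ne^{-M^2/2}\le1/(20d)$. So with probability at least $0.9$, none of these events occurs.

On that event we use induction on $j$. Time $0$ is good. If all times before $j$ are good, Lemma B.2 gives
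$$\sum_{i\le j:\,v_i=u}|\bar b_i|\le C_1NMq_u\le M/2,$$
because $Nq_u\le M^2\rho_{\rm ad}$ is small. Hence time $j$ is good. ∎

By Lemmas B.2 and B.3, condition (1) holds with $\gamma_v=C_1M\sqrt N\,q_v\le C_1M^2q_v$. Both $\|\gamma\|_\infty$ and $\|\gamma\|_1/\sqrt d$ are at most $C_1M^2\rho_{\rm ad}$, so Lemma A.2 applies. The simulation has average risk at least $0.6$, and so the original procedure has average risk at least $0.57$. This proves the theorem. ∎

## C. Proof of Theorem 3.2: Further Lower Bounds

### C.1. Known Polarity

Assume that $n\ge1$ and $n\rho_+\le1/20$. Reveal each sample one spin at a time, charging each spin to its vertex.

Given the past, the law of $X_{tv}$ is a mixture of laws $\nu_{h_{tv}+\phi}$ with $|\phi|\le r_{\pi(v)}\le1$. By (2) and convexity, its divergence is at most $2r_{\pi(v)}^2$. Lemma A.2 applies with $\gamma_v=\sqrt{2n}\,r_v$. ∎

### C.2. Non-Adaptive Interventions

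Assume that $\lambda\le1/4$ and $n\rho_{\rm na}\log d\le c$. The fields are fixed, so we may reveal the columns $(X_{tv})_{t\le n}$ in the order $v=1,\dots,d$. Fix $\pi$, write $J$ for the permuted matrix, and average over $\xi$.

Let $\chi_v$ be the divergence of column $v$ given the earlier columns. Let $\chi_v^*$ be its divergence given all other columns and all $\xi_u$ with $u\ne v$. By convexity,
$$\chi_v\le\mathbb E[\chi_v^*\mid\text{earlier columns}].$$
Both vanish when $q_v=0$, so assume $q_v>0$.

Put $S_t=\sum_uJ_{vu}\xi_uX_{tu}$ and $V=\sum_tS_t^2$. Let $\beta$ be the mean of $\xi_v$ under the larger conditioning. Column $v$ then has law $\bigotimes_t\nu_{h_{tv}\pm S_t}$ with probability $(1\pm\beta)/2$.

Expand its density in products of standardized spins. By (2), the coefficient of the $t$th spin is at most
$$(e^{S_t^2}-1)+|\beta|(e^{S_t^2}-1)^{1/2}$$
in absolute value. The squared coefficients of order at least two sum to at most $e^V-1-V$. Since $\sum_t(e^{S_t^2}-1)\le e^V-1$,
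$$\chi_v^*\le3(V^2+\beta^2V)e^{2V}.\tag{4}$$

**Lemma C.1.** If $nq_v\le1$, then $\mathbb Ee^{V/(Cnq_v)}\le2$, and $\|\beta\|_{L^j}^2\le Cjnq_v$ for all $j\ge1$.

*Proof.* Let $D=(I-J)^{-1}$. Given $\xi$, the vector $\xi\circ X_t$ has law $\mu_{J,\xi\circ h_t}$. By Lemma A.1(iii),
$$\mathbb E\big[e^{\alpha(S_t-\mathbb E[S_t\mid\xi])}\mid\xi\big]\le e^{\alpha^2q_v}.\tag{5}$$
The function $\mathbb E[S_t\mid\xi]$ is odd in $\xi$. By Lemma A.1(ii), flipping $\xi_u$ changes it by at most $2(DJe_v)_u$. The squares of these bounds sum to at most $16q_v$. The bounded differences inequality and (5) give $\mathbb Ee^{\alpha S_t}\le e^{3\alpha^2q_v}$. Thus $\mathbb Ee^{S_t^2/(Cq_v)}\le2$, and the first claim follows by Jensen's inequality over $t$.

Now fix all $\xi_u$ with $u\ne v$. Let $P^\pm$ be the law of the other columns when $\xi_v=\pm1$. Then $\beta=\tanh(\Lambda/2)$, where
$$\Lambda=\log\frac{dP^+}{dP^-}=\sum_t\log\frac{\cosh(h_{tv}+S_t)}{\cosh(h_{tv}-S_t)}+\text{const}.$$
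Under either law, the summands are independent $2$-Lipschitz functions of the $S_t$. Symmetrization and (5) give
$$\mathbb E^\pm e^{\alpha(\Lambda-\mathbb E^\pm\Lambda)}\le e^{8\alpha^2nq_v}.$$
Since $\mathbb E^\pm e^{\mp\Lambda}=1$, we also have $0\le\pm\mathbb E^\pm\Lambda\le8nq_v$. The second claim follows. ∎

Take $j=\lceil\log(10d)\rceil$, so that $jnq_v$ is a small constant. By (4), Lemma C.1 and Hölder's inequality,
$$\|\chi_v\|_{L^j}\le\|\chi_v^*\|_{L^j}\le C(jnq_v)^2 .$$
By Markov's inequality, $\chi_v$ exceeds $e$ times this bound with probability at most $1/(10d)$. Hence (1) holds with $\gamma_v=Cnq_v\log d$, and Lemma A.2 completes the proof. ∎

## D. Proof of Computational Upper Bounds

Our tests are invariant in law under relabeling. The tests for unknown polarity are also invariant under multiplying all stimuli and spins by $\xi$. We may therefore take $K=J$ under $H_1$.

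**Lemma D.1.** For a ferromagnetic Ising model and finite fields $h\le h'$,
$${\rm artanh}\,\mathbb E_{h'}x_v-{\rm artanh}\,\mathbb E_hx_v\ge h'_v-h_v.$$

*Proof.* Raising $h_v$ alone gives equality. Raising the other fields cannot decrease $\mathbb Ex_v$, since covariances of spins are nonnegative in any field (Fortuin et al., 1971). ∎

### D.1. Proof of Theorem 3.3: The Feedback Test

**Type I error.** Under $H_0$, a run has $\|a_0\|_\infty>1/2$ with probability at most $0.01$. By Hoeffding's inequality, its other causes of rejection have total probability at most
$$2d(T+1)\big(e^{-N/(8G^2)}+10^4e^{-N/2048}\big)\le0.01 .$$
So the type I error is at most $0.06$.

**The checks.** Under $H_1$, let $m_v^*$ be the mean of an unclamped spin $v$ in the second stage of a check, given the first stage. Call $a$ *calm* if
$$\mathbb E[(m_v^*)^2\mid U_v>3/4]\le1/128\quad\text{for all }v.$$
If $a$ is not calm, then with probability at least $\frac14\cdot\frac1{256}$ some unclamped spin has $|m_v^*|\ge1/16$. Each check then raises an alarm with probability at least $2^{-11}$. So step 2 rejects with probability at least $0.99$.

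**Amplification.** Let $p\ge0$ be a unit Perron vector of $J$, and put $\tilde J=(\lambda_0/\lambda)J\le J$. Then $\tilde Jp=\lambda_0p$.

**Lemma D.2.** Let $a\le a'$ be calm stimuli in $[-\frac12,\frac12]^d$, and let $Y=p\cdot(a'-a)$. There is a coupling with $Z(a)\le Z(a')$ and a random variable $0\le\omega\le p\cdot(Z(a')-Z(a))$ such that
$$\mathbb E\omega\ge\lambda_0Y/32,\qquad\mathbb E\omega^2\le3\lambda_0Y+\lambda_0^2Y^2.$$

*Proof.* Use the same labels $U$ in both measurements. Couple the signs independently across vertices so that $\varepsilon\le\varepsilon'$. Put
$$I_u=\mathbf 1\{\varepsilon_u\ne\varepsilon'_u\},\qquad \Gamma_v=\sum_{u\in B}\tilde J_{uv}I_u .$$
Then $\mathbb EI_u=(a'_u-a_u)/2$.

Reveal the unclamped spins in increasing order of $U_v$, coupling each pair monotonically. Let $m_v$ and $m_v'$ be the two conditional means when $v$ is reached. The clamped and revealed spins act as ordered fields on the remaining ones. Lemma D.1 therefore gives
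$${\rm artanh}\,m'_v-{\rm artanh}\,m_v\ge2\Gamma_v,$$
so the ordering is preserved. Define
$$E_v=\{\tfrac12<U_v\le\tfrac34,\ |m_v|\le\tfrac12,\ |m'_v|\le\tfrac12\}.$$
On $E_v$, the conditional probability of disagreement at $v$ is $(m_v'-m_v)/2\ge\Gamma_v/2$. By thinning, we obtain indicators $\zeta_v\le\mathbf 1\{x_v\ne x_v'\}$ whose conditional means, given everything revealed before $v$, equal $\mathbf 1_{E_v}\Gamma_v/2$. Set $\omega=2\sum_vp_v\zeta_v$.

*First moment.* When $U_v\in(\frac12,\frac34]$, the mean $m_v$ conditions on a subset of the spins $u\ne v$ with $U_u\le3/4$. The law of the sample does not depend on the value of $U_v$ as long as $U_v>1/2$. Jensen's inequality and calmness give
$$\mathbb E\big[m_v^2\mid\tfrac12<U_v\le\tfrac34\big]\le1/128 .$$

Now fix $u\ne v$ and condition further on $u\in B$ and $I_u=1$. For the first system, this is the same as conditioning on $u\in B$ and $\varepsilon_u=-1$, an event of probability at least $1/8$. So $|m_v|>1/2$ has conditional probability at most $8\cdot4/128=1/4$. The same holds for $m'_v$. Hence $\mathbb P(u\in B,\ I_u=1,\ E_v)\ge\mathbb EI_u/16$, and
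$$\mathbb E\omega\ge\frac1{32}\sum_{u,v}p_v\tilde J_{uv}(a_u'-a_u)=\frac{\lambda_0Y}{32}.$$

*Second moment.* Split $\omega$ into a martingale and its compensator. Since $p_v\le1$, the martingale has second moment at most $2\sum_vp_v\mathbb E\Gamma_v\le\lambda_0Y$. The compensator is at most $\lambda_0\sum_up_uI_u$, whose second moment is at most $\lambda_0^2(Y/2+Y^2/4)$. Adding these bounds and doubling proves the claim, as $\lambda_0\le1$. ∎

**Type II error.** Let $\delta=\sigma/10$. Compare a run started at $a_0$ with a run started at $a_0'=a_0+\delta p$. Let $f$ and $f'$ be their probabilities of never rejecting. The two initial laws are within total variation $\delta/(\sigma\sqrt{2\pi})\le0.04$, so $f\le f'+0.04$.

Put $Y_t=p\cdot(a_t'-a_t)$. For the analysis, let the runs continue after alarms. Couple their measurements by Lemma D.2, which preserves $a_t\le a'_t$, until the first time $t$ at which one of the following occurs:

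- (a) one of the two stimuli leaves $[-\frac12,\frac12]^d$;
- (b) one of them is not calm;
- (c) $Y_t<2^t\delta$.

Afterwards the runs continue independently. This time is at most $T$, because inside the cube $Y_T\le\sqrt d<2^T\delta$.

Before this time, $Y_{t+1}$ is at least $G$ times the average of $N$ independent copies of $\omega$, and $G\,\mathbb E\omega\ge4Y_t$. Chebyshev's inequality gives
$$\mathbb P(Y_{t+1}<2Y_t\mid\text{past})\le\frac CN\Big(\frac1{\lambda_02^t\delta}+1\Big).$$
Summing over $t$, case (c) has probability at most $C\big((\lambda_0\delta)^{-1}+T\big)/N\le0.05$.

In case (a) some run rejects. In case (b) some run rejects with probability at least $0.99$. So both runs fail to reject with probability at most $0.06$, and $f+f'\le1.06$. Hence $f\le0.55$. The risk of the test is at most $0.06+0.55^3<1/3$, and it uses $O(TN)$ samples. ∎

### D.2. Proof of Theorem 3.4: Non-Adaptive Tests

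Write $F(a)=\mathbb EZ(a)$. When $\lambda\le1/4$, put $D=(I-J)^{-1}$.

**Lemma D.3.** If $\lambda\le1/4$, then ${\rm Var}(w\cdot Z(a))\le11\|w\|^2$ for all $w$ and $a$.

*Proof.* Given $(B,\varepsilon)$, the variance is at most $2\|w\|^2$ by Lemma A.1(iii). By Lemma A.1(ii), changing the treatment of one vertex $u$ changes the conditional mean by at most $|w_u|+2(D|w|)_u\le3(D|w|)_u$. By the Efron–Stein inequality, the conditional mean has variance at most $9\|w\|^2$. ∎

**Part (i).** Use the all-ones stimulus $\mathbf 1$ with $N\ge C(1+1/\rho_+)\log d$. Reject if
$$\max_v\bar Z_v>\sqrt{2\log(40d)/N}\quad\text{or}\quad\sum_v\bar Z_v>\sqrt{20d/N}.$$
By the inequalities of Hoeffding and Chebyshev, the type I error is at most $0.1$.

Under $H_1$, apply Lemma D.1 to the unclamped spins, comparing with zero field. A spin $v\notin B$ has mean at least $\tanh\sum_{u\in B}J_{uv}$. Subadditivity of $\tanh$ and the symmetry between $B$ and its complement give
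$$F_v(\mathbf 1)\ge\tfrac14\tanh r_v .$$

If $r_{\max}>1/4$ or $r_{\max}^2\ge\rho_+/2$, the first statistic rejects with probability at least $0.9$, by Hoeffding's inequality. Otherwise $\lambda\le1/4$ and $\sum_vF_v(\mathbf 1)\ge c\sqrt{d\rho_+}$. By Lemma D.3, the second statistic then has variance at most $11d/N$, so it rejects with probability at least $0.9$.

**Part (ii).** Let $a$ be uniform on $\{\pm1\}^d$, so that $\varepsilon=a$. Fix $B$ and $v\notin B$, and let $m_v(a)$ be the mean of $x_v$. This function is odd, and flipping $a_u$ changes it by at most $2D_{uv}$. Moreover,
$$\sum_{u\ne v}D_{uv}^2\le\|DJe_v\|^2\le\frac{q_v}{(1-\lambda)^2}\le\frac19 .$$
The Efron–Stein and bounded differences inequalities give $\mathbb Em_v^2\le1/9$ and $\mathbb Em_v^4\le Cq_v^2$. By Jensen's inequality, $\mathbb EF_v^4\le Cq_v^2$.

For $u\in B$, let $m_v^\pm$ be the values of $m_v$ at $a_u=\pm1$. Lemma D.1 gives
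$$m_v^+-m_v^-\ge2J_{uv}\big(1-(m_v^+)^2-(m_v^-)^2\big).$$
Taking expectations, $\mathbb E[a_uF_v(a)]\ge\frac14\cdot\frac79J_{uv}\ge J_{uv}/6$. By Bessel's inequality, $\mathbb EF_v^2\ge q_v/36$.

By Minkowski's inequality, $\mathbb E\|F\|^4\le C\|J\|_F^4$. The Paley–Zygmund inequality now shows that each of the events
$$\|F(a)\|_\infty^2\ge q_{\max}/72,\qquad\|F(a)\|^2\ge\|J\|_F^2/72\tag{6}$$
has probability at least an absolute constant $c_0$.

Draw $R=\lceil3/c_0\rceil$ independent stimuli. For each, form two independent averages $\bar Z,\bar Z'$ with $N\ge C(1+1/\rho_{\rm na})\log d$. Reject if, for some stimulus,
$$\|\bar Z\|_\infty>\sqrt{2\log(40Rd)/N}\quad\text{or}\quad\bar Z\cdot\bar Z'>\sqrt{20Rd}/N.$$
The type I error is at most $0.1$.

Under $H_1$, each event in (6) holds for some stimulus with probability at least $0.95$. If $q_{\max}\ge\rho_{\rm na}/2$, the first event and Hoeffding's inequality give rejection with probability at least $0.9$.

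Otherwise the second event gives $N\|F\|^2\ge C\sqrt d$. The statistic $\bar Z\cdot\bar Z'$ has mean $\|F\|^2$. By Lemma D.3, its variance is at most $22\|F\|^2/N+121d/N^2$. Chebyshev's inequality again gives rejection with probability at least $0.9$. ∎
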